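# Optimal Intermediate Performance of Sparse, Spread Rateless Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sanghavi asked how many outputs of an LT code the iterative decoder needs in order to recover each input with probability $z$, and found the answer for $z\le\frac23$. We ask the same question for *any* decoder and *any* linear rateless code that is sparse (no degree mass escapes to infinity) and spread (two given inputs are unlikely to share a received output of bounded degree). The rule that selects the inputs of an output is otherwise arbitrary.

For this class we *(a)* show that optimal decoding is governed by the minimum of an explicit function, *(b)* find the least number of outputs per input in closed form for every $z\in(0,1)$, and *(c)* approach it with the iterative decoder. The optimum is strictly below the limit for iteratively decoded LT codes at every $z$. We also solve the problem for LT codes under optimal decoding, where two consecutive degrees suffice.

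## I. INTRODUCTION

A rateless code [1, 2] produces independent, identically distributed linear combinations of $k$ input symbols. A receiver holding $rk$ of them, with $r<1$, can recover only some of the inputs. Sanghavi [3] initiated the study of this *intermediate performance*. For LT codes with the iterative decoder, he wrote the least *load* $r$ that recovers a fraction $z$ as a linear program, solved it for $z\le\frac23$, and bounded it for larger $z$.

That program builds in two choices: each output selects its inputs uniformly, and the decoder is iterative. In this paper we remove both. We keep the guarantee that LT codes provide, namely that *every* input is recovered with probability at least $z$. Without it the problem is trivial, since one may encode $zk$ of the inputs and abandon the others. The guarantee matters in two settings:

- In streaming and in storage, the encoder does not know which input will be needed. Probabilistic random access to DNA storage is exactly this problem [4].
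- In a two-stage design [2], the inner code is asked to leave each symbol erased with a prescribed small probability.

| $z$ | LT, iterative decoder (designs of [3]) | LT, any decoder: $r_{LT}(z)$ | Sparse spread code, any decoder: $r^*(z)$ |
|---|---|---|---|
| 1/2 | 0.693 | 0.693 | 0.581 |
| 2/3 | 0.824 | 0.824 | 0.767 |
| 0.8 | 0.906 | 0.876 | 0.863 |
| 0.99 | 0.996 | 0.991 | 0.991 |

Table 1. **Summary of the main results.** Each entry is a load at which every input is recovered with probability $z$. The last two columns are exact optima (Theorems 3 and 2). The last is approached with the iterative decoder.

For $z\le\frac23$ the optimum over sparse, spread codes is

$$r^*(z)=\frac{-\log(1-z)}{1-z-\log(1-z)}.$$

In particular, coding helps even when $z\le\frac12$, where the best LT code sends the inputs uncoded. The gain comes from outputs that would otherwise be duplicates: they are made to carry a set of *pilot* inputs, almost all of which get decoded.

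Optimal decoding of sparse codes has been analyzed for symmetric random ensembles, through the Maxwell construction [5] and the rank formula of Coja-Oghlan et al. [6]. Bar-Lev, Elishco and Gabrys [7] bound the expected recovery time under optimal decoding when supports are uniform. Our outer bound must cover codes with no symmetry and with arbitrary coefficients, so we first prove a rank formula in that generality. For uniform selection it agrees with [6]. Our designs combine non-uniform selection, familiar from unequal error protection [8], with spatial coupling [9], which was applied to LT codes in [10].

Section II recalls the necessary background. Section III states the problem and analyzes optimal decoding. The optimal loads are derived in Section IV and discussed in Section V.

## II. BACKGROUND: LINEAR RATELESS CODES

Symbols lie in a finite field $\mathbb F$, and an output is identified with its coefficient vector $y\in\mathbb F^k$. We also write $y$ for its support, $|y|$ for its degree, and $y-i$ for the support with $i$ removed. The unit vectors are $e_i$. For $p\in[0,1]^k$ we put $p^y=\prod_{i\in y}p_i$.

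**Encoding:** A code is a sequence of distributions $Q_k$ on $\mathbb F^k$. At load $r$ the receiver obtains $Poisson(rk)$ independent outputs, that is, a Poisson process of intensity $\mu=rkQ_k$. An LT code draws a degree and adds that many uniformly chosen inputs. As in [3], the degree distributions of an LT code are assumed to converge to a probability distribution.

**Decoding:** Let $V$ be the span of the received outputs. They determine input $i$ exactly when $i$ lies in $R=\{i:e_i\in V\}$. The optimal decoder returns all of $R$. The iterative decoder repeatedly solves an output with one unknown input, and returns a subset of $R$.

Two functions appear throughout:

$$\Lambda(t)=-\log(1-t),\qquad \phi(t)=t-(1-t)\Lambda(t)=\sum_{j\ge2}\frac{t^j}{j(j-1)}.$$

Thus $\phi$ generates the soliton distribution, $\phi'=\Lambda$, and $\phi(1)=1$. Using a theorem of Darling and Norris [11], Sanghavi reduced the problem for iteratively decoded LT codes to

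$$r_{it}(z)=\min\{A(1):\ A'(t)\ge\Lambda(t)\text{ for }0\le t\le z\}.\tag{1}$$

Here $A$ ranges over power series with nonnegative coefficients and $A(0)=0$. The minimum is attained by a polynomial, and equals $\Lambda(z)/\max(1,2z)$ for $z\le\frac23$ [3, Lemmas 2 and 3].

## III. PROBLEM STATEMENT: ARBITRARY SELECTION AND DECODING

Consider a sequence of intensities $\mu$ of total mass $O(k)$. We call it

- *sparse* if $\lim_{D\to\infty}\limsup_k\frac1k\,\mu\{y:|y|>D\}=0$;
- *spread* if $\max_{i\ne j}\mu\{y:|y|\le D,\ i\in y,\ j\in y\}\to0$ for every fixed $D$.

A code is sparse or spread if $kQ_k$ is. LT codes have both properties. So do their weighted, windowed and spatially coupled variants, provided the degrees stay tight and the groups from which inputs are drawn grow with $k$ and are chosen with bounded weights.

Write $z_i(\mu)=\Pr(i\in R)$ and $\rho(\mu)=E\dim V$. A code *achieves* $(r,z)$ if $\liminf_k\min_iz_i(rkQ_k)\ge z$. We seek the infimum of such $r$ over sparse, spread codes.

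The tool that replaces the Darling–Norris theorem is the function

$$U(\mu,p)=\sum_i\phi(p_i)+\sum_y\mu_y(1-p^y),\qquad p\in[0,1]^k.$$

As in [3], we need a small perturbation by outputs of degree one. Let $\mu^\lambda$ denote $\mu$ with intensity $\lambda$ added at every $e_i$.

*Theorem 1:* Let $\mu$ be sparse and spread.

*(a)* $\rho(\mu)=\min_pU(\mu,p)+o(k)$.

*(b)* Fix $\delta>0$, and let $p$ be any minimizer of $U(\mu^\delta,\cdot)$. Then

$$\sum_i\big(z_i(\mu)-p_i\big)^++\sum_i\big(p_i-z_i(\mu^{2\delta})\big)^+=o(k).$$

*Remark:* Part (b) says that, up to an arbitrarily small perturbation, the minimizer lists the recovery probabilities of the individual inputs.

One half of (a) holds for every code. It follows from the concavity of the Poisson average of a matroid rank function, which is due to Dughmi, Roughgarden and Yan [12].

*Lemma 1:* For every $\mu$ and $p$ we have $\rho(\mu)\le U(\mu,p)$.

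*Proof:* The derivative of a Poisson expectation in $\mu_y$ is the expected effect of adding one copy of $y$. Hence

$$\partial\rho/\partial\mu_y=\Pr(y\notin V).\tag{2}$$

Similarly, $-\partial^2\rho/\partial\mu_y\partial\mu_{y'}$ is the probability that $y$ and $y'$ are nonzero and proportional modulo $V$. For fixed $V$, the indicator matrix of this relation is block diagonal with all-ones and zero blocks, so it is positive semidefinite. Thus $\rho$ is concave.

By continuity we may assume that all $p_i<1$. Let $\nu$ put intensity $\Lambda(p_i)$ on $e_i$ and nothing elsewhere. Then $\rho(\nu)=\sum_ip_i$, and the derivative (2) at $\nu$ is $1-p^y$. The tangent plane at $\nu$, evaluated at $\mu$, is $U(\mu,p)$. ∎

For the other half, we work first with intensities satisfying the following bounds, where $D$, $K$ and $\delta\le1$ are fixed:

$$\begin{gathered}\text{all degrees lie in }[1,D],\qquad \mu^1\{y:i\in y\}\le K\text{ for all }i,\\ \mu\{y:i,j\in y\}\le\Delta=o(1)\text{ for all }i\ne j.\end{gathered}\tag{3}$$

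In Lemmas 2–4 the outputs have intensity $\mu^\lambda$, and $\mu_y$ abbreviates $\mu^\lambda_y$. A quantity $X(\lambda)$ is *negligible* if $\int_0^\delta|X(\lambda)|\,d\lambda=o(k)$.

The next lemma says that an unrecovered input rarely has many short ways of being completed. It plays the role of the pinning lemma of [6], and its mechanism is that of the Katz–Trevisan bound for locally decodable codes [13].

*Lemma 2:* Fix constants $s$ and $C$. Suppose that for each $\lambda$, each $V$ and each $i\notin R$ we have a measure $\omega_i$ of total mass $M_i\le C$, supported on sets $T$ with $|T|\le s$ and $e_i\in V+\mathrm{span}(e_j:j\in T)$. Let

$$O_i=\sum_{T\cap T'\ne\emptyset}\omega_i(T)\,\omega_i(T'),$$

and put $M_i=O_i=0$ for $i\in R$. If $E\sum_iO_i$ is negligible, then so is $E\sum_iM_i$.

*Proof:* Raising $\lambda$ to $\lambda+\eta$ reveals each input independently with probability $q=1-e^{-\eta}$. Given $V$, the variable

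$$X=\sum_T\omega_i(T)\,q^{-|T|}\,\mathbf 1\{\text{all of }T\text{ is revealed}\}$$

has mean $M_i$ and variance at most $q^{-s}O_i$. If $X>0$ then $i$ becomes recovered. Applying Chebyshev's inequality when $M_i\ge\epsilon$, we obtain in all cases

$$M_i\le\epsilon+C\Pr(X>0\mid V)+\frac{O_i}{\epsilon q^s}.$$

The middle term has expectation at most $C\,(z_i(\mu^{\lambda+\eta})-z_i(\mu^\lambda))$, whose integral over $\lambda$ is at most $C\eta$. Therefore $\int_0^\delta E\sum_iM_i\,d\lambda\le(\epsilon+C\eta)k+o(k)$. Both $\epsilon$ and $\eta$ are arbitrary. ∎

Call a set $T$ of inputs *free* if the vectors $e_j$, $j\in T\setminus R$, are linearly independent modulo $V$. A *cluster* is a sequence $(y_1,\dots,y_\ell)$ of vectors, received or not, whose supports form a connected hypergraph. Its weight is $\prod_j\mu_{y_j}$, and its support is the union of the supports. Call $y$ *exceptional* if it has at least two inputs outside $R$ and yet $y\in V+\mathrm{span}(e_l)$ for some $l$.

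*Lemma 3:* Under (3), the following are negligible:

*(a)* for each fixed $\ell$, the expected weight of the clusters of length $\ell$ whose support is not free;

*(b)* the expected weight of the exceptional vectors.

*Proof:* (a) A cluster containing $i$ can be reordered so that its first term contains $i$ and each later term meets an earlier one. Given the earlier terms, the choices for the next have weight at most $\ell DK$. So the clusters containing $i$ have weight $O(1)$. Those that also contain a given $j\ne i$ have weight $O(\Delta)$, because the choices for the first term containing $j$ have weight at most $\ell D\Delta$.

If a support $T$ is not free, then $e_i\in V+\mathrm{span}(e_j:j\in T-i)$ for some $i\in T\setminus R$. For each such cluster and each such $i$, add the weight of the cluster to $\omega_i(T-i)$. Then $M_i=O(1)$ and $O_i=O(\Delta)$, and Lemma 2 applies.

(b) By (a), we need only consider exceptional $y$ with free support. Such a $y$ is congruent modulo $V$ to a nonzero multiple of some $e_{l(y)}$ with $l(y)\notin y$. For each $i\in y\setminus R$, add $\mu_y$ to $\omega_i(T_y)$, where $T_y=(y-i)\cup\{l(y)\}$. Then $M_i\le K$.

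Pairs for which $T_y$ meets $y'-i$, or $T_{y'}$ meets $y-i$, contribute at most $2KD\Delta$ to $O_i$. Any other pair with $T_y\cap T_{y'}\neq\emptyset$ has $y\cap y'=\{i\}$ and $l(y)=l(y')$. Then $V$ contains a combination of $y$ and $y'$ with nonzero coefficients. This combination involves an unrecovered input of $y-i$, so the support of the cluster $(y,y')$ is not free. By (a), $E\sum_iO_i$ is negligible, and Lemma 2 applies again. ∎

Next we examine the effect of removing one input $a$. Let $V^a$ and $R^a$ be defined from the received outputs that do not contain $a$. Let $J_a$ indicate that some received $y\ni a$ has $y-a\subseteq R^a$, and let $\xi_a=\mathbf 1\{a\in R\}$.

A *probe* is a tuple $(a)$, $(a,v)$ or $(a,v,v')$, where $a\in v$ and $v'$ meets $v$. Its weight is $1$, $\mu_v$ or $\mu_v\mu_{v'}$ respectively. Let $W$ be the union of the supports of its vectors, with $a$ removed. The probe *fails* if $\xi_a\ne J_a$ or $R\cap W\ne R^a\cap W$.

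*Lemma 4:* Under (3), the expected weight of the failing probes is negligible.

*Proof:* Let $y_1,\dots,y_\ell$ be the received outputs containing $a$, in random order. They are independent of $V^a$, and a particular list has probability at most $\prod_j\mu_{y_j}$. All probes together have weight $O(k)$, and $\Pr(\ell>\ell_0)\le K/\ell_0$. It is therefore enough to treat each fixed $\ell$. No probe fails when $\ell=0$.

For a given probe, the sets $W,y_1-a,\dots,y_\ell-a$ are pairwise disjoint except with probability $O(\Delta)$. The vectors of the probe and the $y_j$ form a cluster; call its support $T$. With probability at least $e^{-K}$, independently of $V^a$, no received output contains $a$. Hence for any fixed $T$,

$$\Pr(T\text{ is not free for }V^a)\le e^K\Pr(T\text{ is not free for }V).$$

Each cluster arises from boundedly many $a$. By Lemma 3(a), the cases in which $T$ is not free for $V^a$ are negligible.

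In the remaining cases, work modulo $V^a$, where the $e_b$ with $b\in T\setminus R^a$ are independent. Each $y_j$ is a nonzero multiple of $e_a$ plus a remainder. The remainders use disjoint sets of these coordinates, none of them in $W$. So the $y_j$ span $e_a$ exactly when some remainder vanishes, which means $J_a=1$. They span no new $e_b$ with $b\in W$. The probe does not fail. ∎

*Proof of Theorem 1:* (a) Suppose first that (3) holds. For a set $S$ of inputs define

$$L_a(S)=\sum_{y\ni a}\mu_y\mathbf 1\{y-a\subseteq S\}\le K,$$

and consider the random vector with entries $p_a=1-e^{-L_a(R)}$. Given the outputs that avoid $a$, the mean of $J_a$ is $1-e^{-L_a(R^a)}$. We claim that both

$$E\sum_a(1+L_a(R))(\xi_a-p_a)\qquad\text{and}\qquad E\sum_y\mu_y(\xi^y-p^y)\tag{4}$$

are negligible.

In term $a$ of the first sum, replace $\xi_a$ by $J_a$, and replace $R$ by $R^a$ everywhere else. By Lemma 4 for the probes $(a)$ and $(a,v)$, the total error is negligible. The new terms have mean zero.

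For the second sum, write

$$\xi^y-p^y=\sum_{a\in y}(\xi_a-p_a)\prod_{b\in y,\,b<a}p_b\prod_{b\in y,\,b>a}\xi_b$$

and make the same replacement in term $a$. The only new kind of error is the change in a factor $p_b$. It is at most

$$|L_b(R)-L_b(R^a)|\le\Delta+\sum_{v'\ni b}\mu_{v'}\mathbf 1\{(a,y,v')\text{ fails}\}.$$

The total error is again negligible, and the new terms again have mean zero. This proves the claim.

Call a received output *idle* if it lies outside the span of the other received outputs and the $e_j$, $j\in R$. Then $\dim V$ is at least $|R|$ plus the number of idle outputs. Suppose that $y$ has at least two inputs outside $R$ and is not exceptional. Then $y\notin V$ and adding $y$ recovers no new input, so $y$ would be idle if added. The vectors with at least two inputs outside $R$ have weight

$$\sum_y\mu_y(1-\xi^y)-\sum_a(1-\xi_a)L_a(R).$$

By the Mecke formula for Poisson processes and Lemma 3(b), up to a negligible term,

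$$\rho(\mu^\lambda)\ge E\Big[\sum_a\big(\xi_a-(1-\xi_a)L_a(R)\big)+\sum_y\mu_y(1-\xi^y)\Big].$$

By (4) we may replace $\xi$ by $p$. Since $L_a(R)=\Lambda(p_a)$, the bracket becomes $U(\mu^\lambda,p)$, which is at least $\min U(\mu,\cdot)$. Also $\rho(\mu^\lambda)\le\rho(\mu)+\delta k$. Averaging over $\lambda$, and recalling that $\delta$ is arbitrary, gives $\rho(\mu)\ge\min U(\mu,\cdot)-o(k)$.

Now let $\mu$ be any sparse, spread sequence, and fix $\epsilon>0$. Delete the outputs of degree above $D$, where $D$ is so large that they have mass at most $\epsilon k$. For large $K$, at most $\epsilon k$ inputs then violate the second bound in (3). Set those coordinates to zero in every output, and discard zero vectors. The result satisfies (3). These steps do not increase $\rho$. They decrease $\min U$ by at most $2\epsilon k$, as one sees by taking $p_i=1$ on the removed coordinates. Together with Lemma 1, this proves (a).

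(b) For a set $I$ of inputs, let $\mu^\pm$ be $\mu^\delta$ with the intensity of each $e_i$, $i\in I$, changed by $\pm\delta$. Lemma 1 and part (a) for $\mu^\delta$ give, uniformly in $I$,

$$\rho(\mu^\pm)\le U(\mu^\pm,p)\le\rho(\mu^\delta)\pm\delta\sum_{i\in I}(1-p_i)+o(k).$$

By (2) and monotonicity,

$$\rho(\mu^\delta)-\rho(\mu^-)\le\delta\sum_{i\in I}(1-z_i(\mu)),\qquad\rho(\mu^+)-\rho(\mu^\delta)\ge\delta\sum_{i\in I}(1-z_i(\mu^{2\delta})).$$

Take $I=\{i:z_i(\mu)>p_i\}$ for $\mu^-$, and $I=\{i:p_i>z_i(\mu^{2\delta})\}$ for $\mu^+$. ∎

## IV. RESULTS

Fix $z\in(0,1)$. Multiply the soliton probability of degree $j$ by $z^j$ and normalize. The resulting distribution has mean

$$m=\frac{z\Lambda(z)}{\phi(z)},$$

which exceeds $2$ and increases strictly with $z$. Let $n=\lfloor m\rfloor$, and define

$$r_d(z)=\frac{z^{1-d}\Lambda(z)}{z\Lambda(z)+d\,(1-\phi(z))},\qquad g(z)=z^{1-n}-n(1-z)z^{-n-1}\phi(z).$$

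*Theorem 2:* The infimum of the loads $r$ at which a sparse, spread code achieves $(r,z)$ is

$$r^*(z)=\min\{r_1(z),\dots,r_n(z),\,g(z)\}.$$

The infimum is the same if degrees must be bounded and the decoder must be iterative. For $z\le\frac23$ it equals $r_1(z)=\Lambda(z)/(\Lambda(z)+1-z)$.

As in [3], the proof matches a primal solution with a dual one. The following lemma supplies both.

*Lemma 5:* The function $r^*$ is continuous, and equals $r_1$ on $(0,\frac23]$. Moreover:

*(a)* There are $\alpha\in(0,1]$ and a polynomial $A$ with nonnegative coefficients such that $A(0)=0$, $A(1)=r^*(z)$, and

$$A(t)\le1-\alpha+\alpha\phi(t)\text{ on }[0,1],\text{ with equality at }t=z.\tag{5}$$

For $\alpha=1$ there is such a polynomial with $A(1)=g(z)$ instead, and it uses only the degrees $n$ and $n+1$.

*(b)* There are $c,\kappa\ge0$ such that

$$\kappa z^j+c\,j(1-z)z^{j-1}\le1\quad\text{for all integers }j\ge0,\tag{6}$$

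$$\kappa\phi(t)+c(1-t)\Lambda(t)\ge r^*(z)\quad\text{for }z\le t<1.\tag{7}$$

*Proof:* Put $c_d=z^{-d}$ and $\kappa_d=z^{-d}(1-d(1-z)/z)$. The line $j\mapsto\kappa_d+c_d\,j(1-z)/z$ meets the convex sequence $z^{-j}$ at $j=d$ and $j=d+1$. Hence $(c_d,\kappa_d)$ satisfies (6). The maximum of these lines is the piecewise linear interpolation $h$ of that sequence.

For $\alpha\in[0,1]$ let $\phi_\alpha=1-\alpha+\alpha\phi$ and $x_\alpha=z\phi_\alpha'(z)/\phi_\alpha(z)$. As $\alpha$ grows, $x_\alpha$ increases from $0$ to $m$. Define

$$f(\alpha)=\phi_\alpha(z)\,h(x_\alpha)=\max_{0\le d\le n}\big[\kappa_d\,\phi_\alpha(z)+c_d(1-z)\phi_\alpha'(z)\big].$$

This function is convex and piecewise linear, with a breakpoint where $x_\alpha$ is an integer. Substitution gives $f(\alpha)=r_d(z)$ when $x_\alpha=d$, and $f(1)=g(z)$, and $f(0)=1>r_1(z)$. So $r^*(z)=\min_\alpha f(\alpha)$, which is continuous in $z$.

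By convexity, $r^*=r_1$ whenever $r_1\le r_2$. This inequality simplifies to $2z-1\le(1-z)\Lambda(z)$. It holds at $z=0$ and $z=\frac23$, and between them because its right side is concave.

(a) Take a minimizing $\alpha$ with $x=x_\alpha\ge1$, or take $\alpha=1$ for the second statement. With $d=\lfloor x\rfloor$, set

$$A(t)=\phi_\alpha(z)\big[(d+1-x)(t/z)^d+(x-d)(t/z)^{d+1}\big].$$

Then $A(1)=f(\alpha)$ and $A(z)=\phi_\alpha(z)$. Let $\Pr(J=j)$ be proportional to $z^j$ times the $j$th coefficient of $\phi_\alpha$. Then $EJ=x$ and $E(t/z)^J=\phi_\alpha(t)/\phi_\alpha(z)$. Jensen's inequality for the piecewise linear interpolation of $j\mapsto(t/z)^j$ gives (5).

(b) By the minimax theorem, some convex combination $(c,\kappa)$ of the pairs $(c_d,\kappa_d)$ satisfies

$$\kappa\phi_\alpha(z)+c(1-z)\phi_\alpha'(z)\ge r^*(z)\quad\text{for all }\alpha\in[0,1].$$

It also satisfies (6) and $\kappa\le1\le c$. The case $\alpha=0$ gives $\kappa\ge r^*(z)$, and the case $\alpha=1$ gives (7) at $t=z$. The left side of (7) equals $\kappa t+(c-\kappa)(1-t)\Lambda(t)$. This is concave and tends to $\kappa$ as $t\to1$, so (7) follows. ∎

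*Proof of the outer bound in Theorem 2:* Suppose that $\mu=rkQ_k$ achieves $(r,z)$. Fix $z'\in(0,z)$ and $\delta>0$, and let $p$ minimize $U(\mu^\delta,\cdot)$. By Theorem 1(b), all but $o(k)$ of the $p_i$ are at least $z'$.

The derivative of $U$ in $p_i$ is negative at $0$ and tends to $+\infty$ at $1$, so it vanishes at $p$. Also $U(\mu^\delta,p)\le U(\mu^\delta,0)$. Therefore

$$\sum_{y\ni i}\mu^\delta_y\,p^{y-i}=\Lambda(p_i),\qquad\sum_y\mu^\delta_y\,p^y\ge\sum_i\phi(p_i).\tag{8}$$

Take $(c,\kappa)$ from Lemma 5(b) at $z'$, and put $q_i=\max(p_i,z')$. For each $y$, the expression

$$\kappa q^y+c\sum_{i\in y}(1-q_i)q^{y-i}$$

is affine in each $q_i\in[z',1]$. It is therefore largest when every $q_i$ is $z'$ or $1$, and then it is at most $1$ by (6). Sum over $y$ with weights $\mu^\delta_y$, and use $q\ge p$, (8) and (7):

$$(r+\delta)k\ge\kappa\sum_i\phi(p_i)+c\sum_i(1-q_i)\Lambda(p_i)\ge(k-o(k))\,r^*(z').$$

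Now let $k\to\infty$, $\delta\to0$ and $z'\to z$. ∎

We turn to designs. Split the inputs into at most two types $\tau$, in proportions $\alpha_\tau>0$. Let $G$ be a polynomial with one variable per type, nonnegative coefficients and $G(0)=0$. Put

$$\Psi(p)=G(p)-\sum_\tau\alpha_\tau\phi(p_\tau),$$

and let $p^*$ be a maximizer of $\Psi$ with least coordinate sum. The next lemma is an instance of threshold saturation [9]. Its proof adapts the shift argument of Yedla et al. [14].

*Lemma 6:* For every $\epsilon>0$ there is a spread code of bounded degree with the following property. At a load of at most $G(\mathbf 1)+\epsilon$, the iterative decoder recovers each input of type $\tau$ with probability at least $p^*_\tau-\epsilon$, for all large $k$.

*Proof:* As a maximizer, $p^*$ has coordinates below $1$ and satisfies $\alpha_\tau\Lambda(p^*_\tau)=\partial_\tau G(p^*)$.

Divide the inputs of each type evenly among $N$ positions on a cycle, and fix a width $w<N$. For each position $u$ and each monomial $\gamma\prod_\tau p_\tau^{j_\tau}$ of $G$, generate outputs at intensity $\gamma k/N$. Each such output adds $j_\tau$ inputs of type $\tau$, chosen uniformly from positions $u,\dots,u+w-1$. In addition, send each type-$\tau$ input in positions $-w+1,\dots,0$ uncoded, at intensity $\Lambda(p^*_\tau)$. The load is $G(\mathbf 1)+O(w/N)$, and two inputs share outputs at intensity $O(1/k)$.

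As $k\to\infty$, the neighborhood of an input converges to a multitype Poisson tree. Any fixed number of decoding rounds is therefore described by the usual tree recursion [15]. Away from the uncoded positions it reads

$$\alpha_\tau\Lambda(p^{new}_{x,\tau})=\frac1w\sum_{u=x-w+1}^x\partial_\tau G(\bar p_u),\qquad\bar p_u=\frac1w\sum_{x=u}^{u+w-1}p_x.\tag{9}$$

At the uncoded positions, $p_x\ge p^*$ from the first round on. The recursion is monotone. It thus dominates, at all $x\ge1$, the recursion on $\mathbb Z$ that holds $p_x=p^*$ for $x\le0$ and starts from $p_x=0$ for $x\ge1$.

The iterates of the latter increase, stay below $p^*$, and are nonincreasing in $x$. Their limit $(p_x)$ is a fixed point of (9) for $x\ge1$, and decreases to some $p_\infty\le p^*$ as $x\to\infty$. Multiply (9) by $p_{x-1,\tau}-p_{x,\tau}$, which is zero for $x\le0$, and sum:

$$\sum_{x,\tau}\alpha_\tau\Lambda(p_{x,\tau})(p_{x-1,\tau}-p_{x,\tau})=\sum_u\nabla G(\bar p_u)\cdot(\bar p_{u-1}-\bar p_u).$$

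By convexity of $\phi$, the left side is at most $\sum_\tau\alpha_\tau(\phi(p^*_\tau)-\phi(p_{\infty,\tau}))$. In each coordinate, the steps of $\bar p$ are at most $1/w$ and sum to at most $1$. So the right side is $G(p^*)-G(p_\infty)+O(1/w)$. Hence $\Psi(p_\infty)\ge\Psi(p^*)-O(1/w)$.

No other maximizer lies below $p^*$, so $p_\infty\to p^*$ as $w\to\infty$. Choose $w$ large, then $N$, then the number of rounds. ∎

*Proof of achievability in Theorem 2:* Take $\alpha$ and $A$ from Lemma 5(a), and fix $\eta>0$. Suppose first that $\alpha<1$. Call a fraction $\alpha$ of the inputs ordinary and the rest pilots, and consider

$$G(s,t)=(1+\eta)A(s)\phi(t).$$

Each output adds ordinary inputs according to $A$, together with a soliton-distributed number of pilots. This resembles the treatment of permanently inactivated symbols in Raptor codes [16]. We have

$$\Psi(s,t)=\phi(t)\big[(1+\eta)A(s)-(1-\alpha)\big]-\alpha\phi(s).$$

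By (5), $\Psi(z,1)=\eta A(z)>0$. So at any maximizer the bracket is positive, and $t=1$. Again by (5), $\Psi(s,1)\le\eta A(s)<\eta A(z)$ for $s<z$. Thus every maximizer has $s\ge z$ and $t=1$.

Now truncate the series $\phi(t)$ in $G$ at a large degree. The truncations converge uniformly, so every maximizer of the new $\Psi$ has both coordinates at least $z-\eta$. By Lemma 6, every input is recovered with probability at least $z-2\eta$ at load $(1+\eta)r^*(z)+\eta$. If $\alpha=1$, the same follows with a single type and $G=(1+\eta)A$.

Finally, apply this with a slightly larger value of $z$, and use the continuity of $r^*$. ∎

We can also determine what is gained by keeping the LT encoder of [3] and changing only the decoder.

*Theorem 3:* With optimal decoding, the infimum of the loads at which an LT code with a limiting degree distribution achieves $(r,z)$ is

$$r_{LT}(z)=\begin{cases}\Lambda(z)/\max(1,2z)&\text{if }z\le\frac23,\\ g(z)&\text{if }z>\frac23.\end{cases}$$

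For $z>\frac23$ it is approached using the degrees $n$ and $n+1$ and an arbitrarily small mass on degree one. Moreover, $r_{LT}(z)<r_{it}(z)$ if and only if $z>\frac23$.

*Proof:* We first show that for $z>\frac23$, with $u=z/(1-z)>2$,

$$n<u\qquad\text{and}\qquad(2n-1)m-n(n+1)\le u.\tag{10}$$

Write $\Lambda=\Lambda(z)$, so that $u=e^\Lambda-1$ and $1/m=1/\Lambda-1/u$.

- If $\Lambda\ge2$, then $u\ge\Lambda(\Lambda+1)$, and so $m\le\Lambda+1<u$. Also $(2n-1)m-n(n+1)\le(m-1)^2\le\Lambda^2\le u$.
- If $\Lambda<2$, then $m<3$ by monotonicity, so $n=2$ and we need $3m-6\le u$. This is clear for $u\ge3$. For $u\le3$ we have $z\le\frac34$ and $m<2.6$, which suffices.

The first part of (10) says that $\kappa_n>0$. On an interval where $n$ is constant, differentiation and the identity $z^2=\phi(z)(z+(1-z)m)$ give

$$z^{n+2}g'(z)=(1-z)\phi(z)\big[u-(2n-1)m+n(n+1)\big]\ge0.$$

The function $g=\phi(z)h(m)$ is continuous, and $g(\frac23)=\frac34\log3$. Hence $r_{LT}$ is continuous and nondecreasing.

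For an LT code, let $B(t)=\frac1k\sum_y\mu^\delta_y\,t^{|y|}$. Replacing all the $p_i$ by their mean does not increase $U(\mu^\delta,p)$, by Maclaurin's inequality and the convexity of $\phi$. So if $t$ maximizes $B-\phi$, the constant vector with entries $t$ minimizes $U$.

Suppose that the code achieves $(r,z)$. Then $t\ge z-o(1)$ by Theorem 1(b), and (8) gives $B'(t)=\Lambda(t)$ and $B(t)\ge\phi(t)$. If $t\le\frac23$, then $jt^{j-1}\le\max(1,2t)$ for all $j$, so $B(1)\ge r_{LT}(t)$. If $t>\frac23$, we use (6) with the pair $(c_n,\kappa_n)$ that belongs to $t$:

$$B(1)\ge\kappa_nB(t)+c_n(1-t)B'(t)\ge g(t).\tag{11}$$

Since $B(1)=r+\delta$, letting $k\to\infty$ and $\delta\to0$ gives $r\ge r_{LT}(z)$.

Conversely, take $A$ optimal in (1) if $z\le\frac23$, and take the polynomial of Lemma 5(a) with $\alpha=1$ otherwise. In both cases $A(1)=r_{LT}(z)$, and $A(t)-\phi(t)\le A(z)-\phi(z)$ for $t\le z$. So every maximizer of $A(t)+\delta t-\phi(t)$ is at least $z$. By Theorem 1(b) and symmetry, the LT code with generating function proportional to $A(t)+2\delta t$ achieves $(r_{LT}(z)+2\delta,z)$.

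Finally, let $z>\frac23$ and let $A$ be a polynomial attaining (1). Then $A'(z)\ge\Lambda(z)$. Also $A(z)>\phi(z)$, because a polynomial cannot agree with $\Lambda$ on an interval. As $\kappa_n>0$, the argument of (11) gives $r_{it}(z)>g(z)$. ∎

## V. DISCUSSION

Theorem 3 gives a meaning to the point $z=\frac23$ at which the exact solution of [3] stops. It is precisely where the iterative decoder begins to limit the performance of LT codes.

Uniform selection is a limitation already below that point. Indeed $\Lambda(z)+1-z>\max(1,2z)$, so $r_1(z)<r_{it}(z)$ for $z\le\frac23$. Together with Theorem 3, this gives $r^*(z)<r_{it}(z)$ for every $z\in(0,1)$.

For two-stage designs the relevant quantity is the overhead $r-z$ when $b=1-z$ is small. With $\sigma=b/z$ we can write

$$g(z)=z\,\frac{(1+\sigma)^n\,(1+(m-n)\sigma)}{1+m\sigma}.$$

Since $m\sim\log(1/b)$, expansion gives $g(z)-z\sim\frac12b^2\log^2(1/b)$. For small $b$ we then have $\kappa_n\ge1-n^2\sigma^2>g(z)$. The $n$th affine piece of $f$ is therefore at least $g(z)$ on all of $[0,1]$, so pilots are not needed and

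$$r^*(z)=r_{LT}(z)=z+\big(\tfrac12+o(1)\big)\,b^2\log^2(1/b).$$

In contrast, the overhead in (1) is at least linear in $b$. For $z\ge\frac23$ and any feasible $A$,

$$A(1)-z=\int_0^1\big(A'(t)-\Lambda(\min(t,z))\big)\,dt,$$

and the integrand is nonnegative. Consider the last three intervals of length $b$ in $[0,1]$. As $A'$ is convex, its mean on the middle one is at most the average of its means on the other two. This gives $r_{it}(z)-z\ge(1+3\log3-6\log2)\,b>0.13\,b$. So a better choice of inputs reduces the overhead of the same decoder from linear to nearly quadratic.

Our outer bound uses both sparsity and spread. It does not cover codes with a constant fraction of dense outputs, or codes built from small fixed groups of inputs. We do not know whether any such linear code beats $r^*(z)$.

## REFERENCES

[1] M. Luby, "LT codes," *Proc. FOCS*, 2002.

[2] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, 2006.

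[3] S. Sanghavi, "Intermediate performance of rateless codes," arXiv:cs/0612075, 2006.

[4] C. Hofmeister, R. Bitar and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919, 2026.

[5] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

[6] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices," *Proc. SODA*, 2020.

[7] D. Bar-Lev, O. Elishco and R. Gabrys, "A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding," arXiv:2610.38446, 2026.

[8] N. Rahnavard, B. Vellambi and F. Fekri, "Rateless codes with unequal error protection property," *IEEE Trans. Inf. Theory*, 2007.

[9] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

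[10] V. Aref and R. Urbanke, "Universal rateless codes from coupled LT codes," arXiv:1108.0535, 2011.

[11] R. Darling and J. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, 2005.

[12] S. Dughmi, T. Roughgarden and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *Proc. STOC*, 2011.

[13] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *Proc. STOC*, 2000.

[14] A. Yedla, Y.-Y. Jian, P. Nguyen and H. Pfister, "A simple proof of threshold saturation for coupled vector recursions," *Proc. ITW*, 2012.

[15] M. Luby, M. Mitzenmacher and A. Shokrollahi, "Analysis of random processes via And-Or tree evaluation," *Proc. SODA*, 1998.

[16] A. Shokrollahi and M. Luby, "Raptor codes," *Found. Trends Commun. Inf. Theory*, 2011.
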